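# Efficient inference with distribution-free centre effects in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multicentre survival studies often have many small centres whose baseline risks differ in an unknown way. The nonparametric maximum likelihood estimator (NPMLE) leaves both the baseline hazard and the distribution of the centre effects unspecified, and it chooses the number of centre subgroups automatically. We derive the limit distribution of its regression coefficients under right censoring. We assume bounded cluster sizes and follow-up, bounded covariates of fixed dimension, and a positive fraction of clusters with at least two members. The centre effects are scalar, independent of the covariates and censoring times, and bounded by a known constant. If their distribution has infinite support, the estimator is asymptotically normal and semiparametrically efficient, and the profile likelihood ratio is asymptotically chi-squared. This requires no density for the centre effects and no smoothness of the least favourable direction. If there are finitely many subgroups, the estimator remains root-$n$ consistent. We give its limit and a necessary and sufficient condition for that limit to be normal. The same conclusions hold for the Heckman–Singer estimator with a smooth parametric baseline hazard, including single spells, when the model is identified and its efficient information is nonsingular.

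*Key words and phrases:* Clustered survival data, Heckman–Singer estimator, Profile likelihood, Semiparametric efficiency, Subgroup analysis

## 1. Introduction

Patients treated at the same clinical centre share risks that the recorded covariates do not explain. Ignoring these risks distorts the estimated effects of treatments and biomarkers. The usual remedy is a shared frailty with a specified distribution, for which likelihood theory is well developed (Murphy, 1994, 1995; Parner, 1998; Zeng and Lin, 2007). The conclusions can, however, depend on the distribution chosen (Heckman and Singer, 1984). Stratification by centre (Holt and Prentice, 1974) avoids this choice, but it discards comparisons between centres and cannot estimate the effect of a centre-level covariate.

He, Tu, Liu and Zhou (in press) seek a method that is distribution-free and still borrows information across centres. They use a centre-augmented penalty to group centre-specific parameters in a Cox model with a common baseline hazard. Their distribution theory rests on the oracle estimator that knows the groups, and they name centres with few patients as a limitation. With bounded centre sizes, the groups cannot be recovered consistently, and there need not be finitely many groups at all. This leaves a basic question: can a procedure that groups centres from the data give valid and efficient inference in that setting?

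A natural candidate is the NPMLE (Kiefer and Wolfowitz, 1956; Lindsay, 1983). It estimates the distribution of the centre effects by a discrete distribution, whose atoms are the fitted subgroups. Heckman and Singer (1984) proved its consistency for duration models with a parametric baseline hazard. Guo and Rodríguez (1992) and Gasperoni et al. (2020) used discrete frailties for clustered data. To our knowledge, its limit distribution in these models has remained unknown.

Honoré (1993) proved identification from repeated spells, and Horowitz and Lee (2004) constructed smoothing estimators for that setting. For parametric baseline hazards, Hahn (1994) and Ridder and Woutersen (2003) studied the information bound, and Bearse et al. (2007) proposed an efficient estimator based on smoothing. The closest result on the NPMLE is due to van der Vaart (1996). He proved efficiency in several mixture models, including uncensored exponential pairs, in which the efficient score is the score of an explicit submodel. For mixtures without regression parameters, Lambert and Tierney (1984) and van de Geer (1997) obtained normal limits for particular functionals. Zhang and Volgushev (2025) showed that finite and infinite supports lead to different behaviour of mixture likelihood ratios.

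These results do not cover a censored Cox model. There the least favourable direction lies in the closure of the mixing scores, and it need not be a direction in which the discrete estimator can move. The efficient score equation is therefore not one of the likelihood equations.

This paper makes four contributions, under the conditions in Section 2. *First*, we prove root-$n$ consistency of the regression coefficients for every admissible distribution of the centre effects. *Second*, for infinite support, we prove efficiency and a chi-squared limit for the profile likelihood ratio. *Third*, for finite support, we find the limit law and determine when it is normal. *Fourth*, we obtain the corresponding results for the Heckman–Singer estimator.

The proof shows that the likelihood equations at the fitted atoms nearly coincide with those of a polynomial sieve, wherever the atoms lie. The NPMLE thus behaves as a sieve estimator of random dimension, and a maximal inequality handles that randomness. This is related in spirit to the self-regularization of the NPMLE found by Polyanskiy and Wu (2020), which concerns the number of atoms.

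Section 2 defines the model and estimator. Section 3 states the results, Section 4 gives two applications, and Section 5 discusses their scope. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Model and Method

We observe $n$ independent and identically distributed clusters. A cluster has $m$ subjects with failure times $T_j$, censoring times $C_j\le\tau<\infty$ and covariates $X_j\in\mathbb R^q$. The data are $m$ and $(Y_j,\delta_j,X_j)_{j\le m}$, where $Y_j=\min(T_j,C_j)$ and $\delta_j=1(T_j\le C_j)$. Given $(m,X,C)$ and a centre effect $U$, the failure times are independent with cumulative hazards
$$
U\Lambda_0(t)\exp(\beta_0^\top X_j).\tag{2.1}
$$
The covariates may include treatment, biomarkers, their interactions and confounders. Thus (2.1) has the form used by He et al. (in press), with heterogeneity confined to the centre intercept. We treat these intercepts as a sample from an unknown distribution.

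**(C1)** The cluster size is at most $\bar m$, the covariates are bounded, and $\beta_0$ is interior to a compact convex set $\mathcal B$. The function $\Lambda_0$ is continuous and strictly increasing, with $\Lambda_0(0)=0$ and the normalization $\Lambda_0(\tau)=1$. The effect $U$ is independent of $(m,X,C)$. Its law $G_0$ is supported in a known interval $[0,\bar u]$ and is not concentrated at zero.

**(C2)** The event $\mathcal E=\{m\ge2,\ C_1=C_2=\tau\}$ has positive probability, and $\operatorname{Var}(X_1\mid\mathcal E)$ is positive definite.

Condition (C2) permits covariates that are constant within clusters. For $\theta=(\beta,\Lambda,G)$, put
$$
D=\sum_j\delta_j,\qquad S=\sum_j\Lambda(Y_j)e^{\beta^\top X_j},\qquad p_G(d,s)=\int u^de^{-us}\,G(du).
$$
Write $\mathbb P_n$ for the average over clusters, and $\Lambda\{t\}$ for the jump of $\Lambda$ at $t$. The log likelihood is
$$
\ell_n(\theta)=n\mathbb P_n\Big[\sum_j\delta_j\big(\log\Lambda\{Y_j\}+\beta^\top X_j\big)+\log p_G(D,S)\Big].\tag{2.2}
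$$
The NPMLE $\hat\theta=(\hat\beta,\hat\Lambda,\hat G)$ is any maximizer of (2.2). Here $\beta\in\mathcal B$, $G$ is a probability on $[0,\bar u]$, and $\Lambda$ is a nondecreasing step function with jumps at the observed failures and $\Lambda(\tau)=1$. The profile log likelihood is $\operatorname{pl}_n(\beta)=\max_{\Lambda,G}\ell_n(\beta,\Lambda,G)$.

### 2.1 The likelihood equations

Let $\bar s$ be a fixed upper bound for $S$. Put $r=\bar m+2$, and let $|\psi|_r$ denote the norm of $C^r[0,\bar s]$. Write
$$
e_u(s)=e^{-us},\qquad L_G=\int e_u\,G(du),\qquad U_\theta=\frac{p_G(D+1,S)}{p_G(D,S)}.
$$
With $h^\Lambda=h-\int h\,d\Lambda$, the scores for $\beta$, $\Lambda$ and $G$ are
$$
\begin{aligned}
a_\theta&=\sum_jX_j\{\delta_j-U_\theta\Lambda(Y_j)e^{\beta^\top X_j}\},\\
A_\theta h&=\sum_j\Big\{\delta_jh^\Lambda(Y_j)-U_\theta e^{\beta^\top X_j}\int_0^{Y_j}h^\Lambda d\Lambda\Big\},\\
B_\theta\psi&=(-1)^D\psi^{(D)}(S)/p_G(D,S)-\psi(0).
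\end{aligned}
$$
The function $\psi$ represents a perturbation of the Laplace transform $L_G$.

For a finitely supported $G$, its *nodes* $z_1,\dots,z_J$ list each atom in $(0,\bar u)$ twice and each atom at an endpoint once. Let $V_G$ be the solution space of $\prod_i(\partial_s+z_i)\psi=0$. It is spanned by $e_u$ at the atoms and $se_u$ at the interior atoms.

**Proposition 1.** *Suppose that at least one failure is observed and no two failure times coincide. Then a maximizer exists, and every maximizer has the following properties.*

*(i) $\hat G$ has finite support.*

*(ii) $\mathbb P_nB_{\hat\theta}e_u\le0$ for all $u\in[0,\bar u]$, and $\mathbb P_nB_{\hat\theta}\psi=0$ for all $\psi\in V_{\hat G}$.*

*(iii) $\mathbb P_nA_{\hat\theta}h=0$ for every bounded $h$. At each failure time,*
$$
n\hat\Lambda\{t\}=\frac1{\hat\pi(t)+\hat\mu},\qquad \hat\pi(t)=\mathbb P_n\sum_jU_{\hat\theta}e^{\hat\beta^\top X_j}1(Y_j\ge t),\qquad 0\le\hat\mu\le\bar m .
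$$

*The same holds when $\beta$ is held fixed.*

## 3. Theoretical Properties

We omit the subscript $\theta$ at the true parameter and write $L_0=L_{G_0}$. For functions of one cluster, let $(f,g)=E(fg)$ and $\|f\|_2^2=(f,f)$. Put $\mathbb G_n=\sqrt n(\mathbb P_n-E)$.

Let $\tilde\ell$ be the residual of $a$ after projection on the closed span of all $Ah$ and $B\psi$. Set $I=E(\tilde\ell\tilde\ell^\top)$.

**Theorem 1.** *Under (C1) and (C2), the matrix $I$ is positive definite, and $\hat G\to G_0$ weakly almost surely. Moreover, $\hat\beta-\beta_0=O_p(n^{-1/2})$ and $\|\hat\Lambda-\Lambda_0\|_\infty=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

The main result concerns centre effects that do not fall into finitely many groups.

**Theorem 2.** *Assume (C1) and (C2), and suppose that $G_0$ has infinite support.*

*(i) The estimator $\hat\beta$ is regular and semiparametrically efficient, with*
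$$
\sqrt n(\hat\beta-\beta_0)=I^{-1}\mathbb G_n\tilde\ell+o_p(1)\ \rightsquigarrow\ N(0,I^{-1}).
$$

*(ii) For each fixed $t$, the estimator $\hat\Lambda(t)$ is root-$n$ asymptotically normal and efficient.*

*(iii) Uniformly for $v$ in bounded sets,*
$$
\operatorname{pl}_n(\beta_0+v/\sqrt n)-\operatorname{pl}_n(\beta_0)=v^\top\mathbb G_n\tilde\ell-\tfrac12v^\top Iv+o_p(1).
$$
*In particular, $2\{\operatorname{pl}_n(\hat\beta)-\operatorname{pl}_n(\beta_0)\}\rightsquigarrow\chi_q^2$.*

The distribution $G_0$ may be continuous, singular, or discrete with infinitely many atoms. The covariate and censoring distributions need not be smooth. Part (iii) is the quadratic expansion studied by Murphy and van der Vaart (2000). It shows that ordinary likelihood ratio intervals remain valid although the number and locations of the subgroups are estimated.

Now suppose that $G_0$ has $K$ atoms. Let $\ell_K$ be the residual of $a$ after projection on the closed span of all $Ah$ and of $BV_{G_0}$, and put $I_K=E(\ell_K\ell_K^\top)$. This is the information when $K$ is known and any endpoint atoms are held in place.

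Let $\mathcal C$ be the closure in $C^r[0,\bar s]$ of the cone $\{\lambda(L_G-L_0):\lambda\ge0,\ G\text{ a probability on }[0,\bar u]\}$. Let $\psi^\perp$ be the residual of $B\psi$ after projection on the closed span of the components of $a$, all $Ah$, and $BV_{G_0}$. Finally, let $\mathbb G$ be the centred Gaussian process with covariance $(f,g)$.

**Theorem 3.** *Assume (C1) and (C2), and suppose that $G_0$ has $K<\infty$ atoms and no other mass. Let $\psi_*$ minimize $\|\psi^\perp\|_2^2-2\mathbb G\psi^\perp$ over $\mathcal C$. Then*
$$
\sqrt n(\hat\beta-\beta_0)\ \rightsquigarrow\ I_K^{-1}\{\mathbb G\ell_K-(\ell_K,B\psi_*)\}.
$$
*The two terms in braces are independent. The limit is normal if and only if $(\ell_K,Be_u)=0$ for all $u\in[0,\bar u]$, that is, if and only if $I_K=I$.*

The argument also applies to the estimator of Heckman and Singer (1984), which uses a parametric hazard $\lambda_\alpha(Y_j)$ in place of $\Lambda\{Y_j\}$. In the next result, $a$ is the score for $\vartheta=(\beta,\alpha)$, and the scores $Ah$ are absent.

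**Corollary 1.** *Assume (C1) without the normalization of $\Lambda_0$, and suppose that $P(D\ge1)>0$. All clusters may have size one. Let $\vartheta_0$ be interior to a compact convex parameter set, on which $\log\lambda_\alpha(t)$ and its first three derivatives in $\alpha$ are uniformly bounded. If $(\vartheta_0,G_0)$ is identified and $I$ is nonsingular, then Theorem 2(i), Theorem 2(iii) and Theorem 3 hold with $\vartheta$ in place of $\beta$.*

## 4. Applications

### 4.1 Testing a predictive subgroup

Suppose that a prespecified set of $k$ biomarkers is thought to share one interaction effect with treatment. This hypothesis places $\beta$ in a linear subspace of codimension $k-1$. The restricted model again has the form (2.1) and satisfies (C1) and (C2), so its estimator is root-$n$ consistent under the hypothesis. If $G_0$ has infinite support, maximizing the expansion in Theorem 2(iii) over the two spaces shows that the likelihood ratio statistic tends to $\chi^2_{k-1}$. No centre has to be classified correctly.

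### 4.2 Homogeneous centres

Suppose that $U=u_0\in(0,\bar u)$ almost surely and $\beta_0\ne0$. Put $\varrho_j=u_0e^{\beta_0^\top X_j}$, and let $\tilde N_j$ be the counting process martingale of subject $j$. Then $\ell_1=\sum_j\int(X_j-\bar x)\,d\tilde N_j$ is the usual Cox score, where $\bar x(t)$ is the risk-weighted covariate mean.

With $\tilde N=\sum_j\tilde N_j$,
$$
u_0^2\,\partial_u^2Be_u\big|_{u=u_0}=\tilde N(\tau)^2-D=2\int\tilde N(t-)\,d\tilde N(t).
$$
The covariance of this variable with $\beta_0^\top\ell_1$ is
$$
-2\int\Lambda_0(t)\,E\sum_j\beta_0^\top\{X_j-\bar x(t)\}\varrho_j^2\,1(Y_j\ge t)\,d\Lambda_0(t).
$$
It is negative, because $\varrho_j$ increases strictly with $\beta_0^\top X_j$ and (C2) holds. By Theorem 3, the limit of the NPMLE is not normal. The support condition in Theorem 2 therefore cannot be dropped.

## 5. Discussion

Under (C1) and (C2), grouping centres by maximum likelihood is efficient whenever the true centre effects take infinitely many values. A nonstandard limit can occur only when a finite subgroup model is exactly true, because the true distribution then lies on the boundary of the set of mixtures.

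The results concern a global maximizer and a fixed $G_0$. They are not uniform in $G_0$, and they do not quantify how quickly the normal approximation becomes accurate. The proof uses the known bound $\bar u$, a fixed covariate dimension, and a scalar centre effect. Centre-specific treatment and biomarker effects, as in the full model of He et al. (in press), are not covered.

## Supplementary Materials

The estimator is invariant under increasing changes of the time scale, so we take $\tau=1$ and $\Lambda_0(t)=t$. Positive constants $c_0$ and $C$ depend only on the true model and may change between occurrences. The norm $\|h\|_{BV}$ is the supremum norm plus the total variation. We use three standard results.

**(F1)** Bounded sets of functions of bounded variation, and of Lipschitz functions on an interval, have bracketing entropy $O(1/\epsilon)$ in $L_2$. For Lipschitz functions this also holds in the supremum norm. A uniformly bounded class with this entropy is Glivenko–Cantelli and Donsker, and
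$$
\sup\{|\mathbb G_n(f-g)|:\|f-g\|_2\le Cn^{-1/3}\}=O_p(n^{-1/6}).
$$
See van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.7.5 and Lemma 3.4.2).

**(F2)** If partial sums satisfy $E|S_j-S_i|^4\le(\sum_{i<l\le j}u_l)^2$ for all $0\le i<j$, then $P(\max_j|S_j|\ge\epsilon)\le C\epsilon^{-4}(\sum_lu_l)^2$ (Billingsley, 1999, Theorem 10.2).

**(F3)** If $F\subset[0,\bar s]$ has positive Lebesgue measure, every polynomial $p$ of degree less than $J$ satisfies $|p|_r\le C_F^J\|p\|_{L_2(F)}$. This follows from the Remez and Markov inequalities (Borwein and Erdélyi, 1995, Chapter 5).

To cover the profile likelihood, $\hat\theta$ will denote either the NPMLE or a maximizer with $\beta$ fixed at a point $\hat\beta$ within distance $C/\sqrt n$ of $\beta_0$. All bounds are uniform over these choices.

### S1. Likelihood equations and consistency

**Proof of Proposition 1.** The likelihood is continuous on a compact parameter set and is not identically zero, so a maximizer exists.

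Mixing $\hat G$ with a point mass at $u$ gives $\mathbb P_nB_{\hat\theta}e_u\le0$. This function of $u$ has integral zero under $\hat G$. It therefore vanishes on the support of $\hat G$, and its derivative vanishes at interior support points. It is entire and has a negative limit as $u\to\infty$, so it has finitely many zeros in $[0,\bar u]$. This proves (i) and (ii).

Perturbing the jumps of $\hat\Lambda$ gives (iii), with Lagrange multiplier $\hat\mu=\mathbb P_n(D-U_{\hat\theta}S)\le\bar m$. Multiplying all atoms by $1-\epsilon$ is feasible and changes $\ell_n/n$ at rate $-\hat\mu$. Hence $\hat\mu\ge0$. ∎

**Lemma 1.** *Almost surely, $\hat\beta\to\beta_0$, $\|\hat\Lambda-\Lambda_0\|_\infty\to0$ and $\hat G\to G_0$ weakly. The jumps of $\hat\Lambda$ are eventually at most $C/n$.*

**Proof.** We follow the comparison method of Murphy (1994). Put
$$
\pi_0(t)=E\sum_jUe^{\beta_0^\top X_j}1(Y_j\ge t).
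$$
This function is monotone and bounded away from zero. Let $\Lambda^\circ$ have total mass one and jumps proportional to $1/\pi_0$ at the failures. Then $\Lambda^\circ\to\Lambda_0$ uniformly, and $n\Lambda^\circ\{t\}=\{1+o(1)\}/\pi_0(t)$.

Compare $\hat\theta$ with $(\beta^\circ,\Lambda^\circ,G_0)$, where $\beta^\circ$ is $\beta_0$ or the fixed value $\hat\beta$. By Jensen's inequality, $\mathbb P_n\sum_j\delta_j\log(n\hat\Lambda\{Y_j\})$ is bounded above. Also $p_G(d,s)\le C\int u\,dG$ for $d\ge1$, and $p_G(0,s)\le1$. The comparison therefore keeps $\int u\,d\hat G$ bounded away from zero. Hence $p_{\hat G}(D,S)$, $U_{\hat\theta}$ and $\hat\pi$ lie between positive constants. Proposition 1 now bounds the jumps.

Every subsequence has a further subsequence along which $\hat\beta,\hat G,\hat\mu$ converge and $\hat\Lambda,\hat\pi$ converge uniformly. Mark the limits by a star. The Glivenko–Cantelli theorem gives $d\Lambda^*=\lambda^*dt$, where $\lambda^*=\pi_0/(\pi^*+\mu^*)$. Passing to the limit in the likelihood comparison shows that the Kullback–Leibler divergence from $\theta_0$ to $\theta^*$ is zero. Thus, on $\mathcal E$,
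$$
L_{G^*}\big\{\Lambda^*(t_1)e^{\beta^{*\top}X_1}+\Lambda^*(t_2)e^{\beta^{*\top}X_2}\big\}
=L_0\big(t_1e^{\beta_0^\top X_1}+t_2e^{\beta_0^\top X_2}\big).
$$

As in Honoré (1993), the ratio of the two partial derivatives shows that $\lambda^*$ is constant. The normalization gives $\Lambda^*=\Lambda_0$. Differentiation at the origin shows that $(\beta^*-\beta_0)^\top X_1$ is constant on $\mathcal E$, so $\beta^*=\beta_0$ by (C2). Then $L_{G^*}=L_0$ on an interval, and $G^*=G_0$. ∎

### S2. Properties of the scores

Put $s_j=Y_je^{\beta_0^\top X_j}$ and $c_j=C_je^{\beta_0^\top X_j}$. Given $(m,X,C)$, assign to subject $j$ Lebesgue measure on $[0,c_j)$ for a failure and a unit mass at $c_j$ for censoring. With respect to the product of these measures, the data have density $p_{G_0}(D,S)$. This density lies between two positive constants.

Let $Q$ be the orthogonal projection on the complement of the closed span of all $Ah$. We take $h\in L_2[0,1]$ with $\int h=0$.

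**Lemma 2.** *For $v\in\mathbb R^q$ and $\psi\in C^r[0,\bar s]$,*
$$
\|v^\top a+Ah+B\psi\|_2\ge c_0\,(|v|+\|h\|_{L_2}+\|B\psi\|_2).
$$

**Proof.** Let $f=v^\top a+Ah+B\psi$. On $\mathcal E$, for $0\le x_j<c_j$, define
$$
F(x_1,x_2)=E\{f\,1(s_1>x_1,s_2>x_2)\mid m,X,C\}.
$$
Differentiating the joint survival function along a parameter path gives
$$
F=L_0'(x_1+x_2)\{H_1(x_1)+H_2(x_2)\}+\{\psi-\psi(0)L_0\}(x_1+x_2),
$$
where $H_j(x)=\int_0^x\{v^\top X_j+h(y/c_j)\}\,dy$. This holds first for bounded $h$ and $\psi=e_u$, and then in general by linearity and density. Consequently,
$$
(\partial_1-\partial_2)F=L_0'(x_1+x_2)\{v^\top(X_1-X_2)+h(x_1/c_1)-h(x_2/c_2)\}.
$$

Each $\partial_jF$ is an integral of $f$ against a bounded density over the other subjects' data. By the Cauchy–Schwarz inequality, its squared $L_2$ norm is at most $CE(f^2\mid m,X,C)$. Since $|L_0'|$ is bounded below and $\int h=0$, we obtain $\|h\|_{L_2}\le C\|f\|_2$.

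Next fix $x_0>0$ below all possible values of $c_1$ on $\mathcal E$. Then
$$
F(x_0,0)=x_0L_0'(x_0)v^\top X_1+\text{constant}+O(\|h\|_{L_2}).
$$
Taking the variance given $\mathcal E$ and using (C2) gives $|v|\le C\|f\|_2$. The triangle inequality bounds $\|B\psi\|_2$. ∎

**Lemma 3.** *We have $QB\psi=B\psi-Ah_\psi$ with $\|h_\psi\|_{BV}\le C|\psi|_r$. Each component of $Qa$ has the same form, with a function of $BV$ norm at most $C$. For each $t$ there is $k_t$, with $\|k_t\|_{BV}\le C$, such that $(Ak_t,Ah)=\int_0^th$ for all $h$.*

**Proof.** The operator $A$ is bounded, and it is bounded below by Lemma 2. The required normal equations therefore have solutions with the stated bounds in $L_2$.

Let $f^{j,t}$ denote $f$ with the observation of subject $j$ replaced by a failure at $t$. Up to an additive constant, the adjoint of $A$ is
$$
A^*f(t)=E\sum_je^{\beta_0^\top X_j}1(Y_j\ge t)\,(Uf^{j,t}-U_{\theta_0}f).
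$$
This formula gives $\|A^*B\psi\|_{BV}\le C|\psi|_r$, and a bound $C$ for the components of $a$. It also gives
$$
\|A^*Ah-\pi_0h\|_{BV}\le C\|h\|_{L_2},
$$
since $(Ah)^{j,t}-h(t)$ has $BV$ norm at most $C\|h\|_{L_1}+\sum_{l\ne j}\delta_l|h(Y_l)|$.

Each normal equation has the form $A^*Ah=g+\text{constant}$, where $g$ is one of the functions just bounded or $1_{[0,t]}$. Integrating the equation bounds the constant. Dividing by $\pi_0$ gives the $BV$ bounds. ∎

Define
$$
\langle\psi,\varphi\rangle=(QB\psi,QB\varphi)+\psi(0)\varphi(0).
$$
Let $\mathcal H$ be the Hilbert space obtained from $C^r[0,\bar s]$ by removing null vectors and completing, and denote its norm by $\|\cdot\|$. Polynomials are dense in $\mathcal H$. By Lemma 2, $B$ extends continuously to $\mathcal H$, and
$$
\|\psi\|^2\asymp E\{\psi^{(D)}(S)^2\}.\tag{S.1}
$$
Let $M\psi(s)=-s\psi(s)$ and $\mathcal P_J(z)=\operatorname{span}\{M^je_z:j<J\}$.

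**Lemma 4.** *(i) The operator $M$ is bounded on $\mathcal H$.*

*(ii) For $z\in[0,\bar u]$ and $\psi\in\mathcal P_J(z)$, we have $|\psi|_r\le C^J\|\psi\|$.*

*(iii) For each $\eta\in(0,1)$ and all $G$, we have $|L_G-L_0|_r\le C_\eta\|L_G-L_0\|^{1-\eta}$.*

**Proof.** Put $E_k=E\{1(D\ge k)\psi^{(D-k)}(S)^2\}$. When $\delta_j=1$ and $D>k$,
$$
\psi^{(D-k-1)}(S)=\psi^{(D-1-k)}(S-s_j+c_j)-\int_{s_j}^{c_j}\psi^{(D-k)}(S-s_j+x)\,dx.
$$
The first term on the right is the function appearing in $E_k$, evaluated with subject $j$ censored. The second integrates that function over failures of subject $j$. Square and integrate against the product measure above to get $E_{k+1}\le CE_k$. Since $(s\psi)^{(D)}=s\psi^{(D)}+D\psi^{(D-1)}$, part (i) follows from (S.1).

We also obtain $E\psi(S)^2\le C\|\psi\|^2$. The law of $S$ has a nonzero absolutely continuous part, so it dominates a multiple of Lebesgue measure on a set of positive measure. Part (ii) follows from (F3). This also shows that a nonzero entire function has positive norm.

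For (iii), apply (ii) to a Taylor polynomial of $\psi=L_G-L_0$. This gives $|\psi|_r\le C^J(\|\psi\|+1/J!)$ for every $J\ge1$. When $\|\psi\|$ is small, take $J$ to be the integer part of $\eta\log(1/\|\psi\|)/\log C$. ∎

### S3. Linearization and a preliminary rate

Write
$$
\hat v=\hat\beta-\beta_0,\qquad\hat\psi=L_{\hat G}-L_0,\qquad W(v,\psi)=Q(v^\top a+B\psi),
$$
and $d_n=|\hat v|+\|\hat\Lambda-\Lambda_0\|_\infty+|\hat\psi|_r$.

**Lemma 5.** *For every $\epsilon>0$, $d_n=O_p(n^{-1/2+\epsilon})$. With $\rho_n=n^{-2/3}$, uniformly in $\psi$ and $t$,*
$$
\begin{aligned}
\mathbb P_nB_{\hat\theta}\psi&=\mathbb P_nQB\psi-(QB\psi,W(\hat v,\hat\psi))+O_p(\rho_n)|\psi|_r,&&\text{(S.2)}\\
\mathbb P_na_{\hat\theta}&=\mathbb P_nQa-(Qa,W(\hat v,\hat\psi))+O_p(\rho_n),&&\text{(S.3)}\\
\hat\Lambda(t)-t&=\mathbb P_nAk_t-(Ak_t,\hat v^\top a+B\hat\psi)+O_p(\rho_n).&&\text{(S.4)}
\end{aligned}
$$

**Proof.** Let $f_\theta$ be a component of $a_\theta$, or $A_\theta h$ with $\|h\|_{BV}\le1$, or $B_\theta\psi$ with $|\psi|_r\le1$. Near $\theta_0$ the denominators are bounded below. These functions are formed by Lipschitz operations from bounded finite-dimensional parameters, functions of bounded variation evaluated at the $Y_j$, and Lipschitz functions of $S$. Hence (F1) applies to their class. Integration by parts in $\int h\,d\Lambda$ gives $\|f_{\hat\theta}-f_{\theta_0}\|_\infty\le Cd_n$.

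Let $\bar\Lambda$ interpolate $\hat\Lambda$ linearly at zero, the failure times and one. Then $\|\bar\Lambda-\hat\Lambda\|_\infty\le C/n$. For each sample, $\bar h=\bar\Lambda'-1$ is bounded and has integral zero.

Let $\theta_x$, $0\le x\le1$, be the line segment from $\theta_0$ to $(\hat\beta,\bar\Lambda,\hat G)$. The function $f_{\theta_x}$ has mean zero under $\theta_x$. For $B_\theta\psi$, this follows from the case $\psi=e_u$ by density. Differentiating this identity gives
$$
\frac d{dx}Ef_{\theta_x}\Big|_{x=0}=-(f_{\theta_0},\hat v^\top a+A\bar h+B\hat\psi).
$$
The second derivative of $f_{\theta_x}$ is uniformly $O\{(d_n+1/n)^2\}$. Indeed, $\Lambda$ enters only through linear functionals that are bounded in the supremum norm. Therefore
$$
\mathbb P_nf_{\hat\theta}=\mathbb P_nf_{\theta_0}-(f_{\theta_0},\hat v^\top a+A\bar h+B\hat\psi)
+n^{-1/2}\mathbb G_n(f_{\hat\theta}-f_{\theta_0})+O(d_n^2+1/n).\tag{S.5}
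$$

Subtract the equations $\mathbb P_nA_{\hat\theta}h=0$ in the projection directions of Lemma 3. This removes $A\bar h$ and gives (S.2) and (S.3), initially with $\rho_n=n^{-1/2}+d_n^2$. The direction $k_t$ gives (S.4) with the same remainder.

Put $x_n=|\hat v|+\|\hat\psi\|$. By (S.4), Lemma 4(iii) and consistency,
$$
d_n=O_p(x_n^{1-\eta}+n^{-1/2}).
$$
Proposition 1 gives $\mathbb P_nB_{\hat\theta}\hat\psi\ge0$. For the NPMLE we also have $\mathbb P_na_{\hat\theta}=0$ eventually. Add (S.2) at $\hat\psi$ to $\hat v^\top$ times (S.3), and use Lemma 2:
$$
x_n^2\le O_p(n^{-1/2}+d_n^2)\,(|\hat v|+|\hat\psi|_r).\tag{S.6}
$$
When $\beta$ is fixed, (S.6) follows from (S.2) alone, because $|\hat v|\le C/\sqrt n$.

Thus $x_n^{1+\eta}=O_p(n^{-1/2}+x_n^{2-2\eta})$. Taking $\eta$ small proves the rate. In particular, $d_n\le n^{-1/3}$ with probability tending to one. By (F1), the remainder in (S.5) is then $O_p(n^{-2/3})$. ∎

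### S4. The estimator as a sieve of random dimension

Put $\Delta=\sqrt n\,\hat\psi$ and $\Gamma(\psi)=\sqrt n\,\mathbb P_nB_{\hat\theta}\psi$. Define
$$
Z(\psi)=\mathbb G_nQB\psi-\sqrt n\,(QB\psi,\hat v^\top Qa).
$$
Since $\hat\psi(0)=0$, equation (S.2) reads
$$
\Gamma(\psi)=Z(\psi)-\langle\psi,\Delta\rangle+O_p(n^{-1/6})|\psi|_r.\tag{S.7}
$$
The next result is the main step. Its direction $c$ is an arbitrary element of the completion $\mathcal H$.

**Proposition 2.** *If $G_0$ has infinite support, then for each $c\in\mathcal H$,*
$$
\langle c,\Delta\rangle=Z(c)+o_p(1+\sqrt n|\hat v|).
$$

Fix $\kappa\ge\max(1,\bar s,\|M\|)$ and put $R=16\kappa$. Let $\phi_0(z),\phi_1(z),\dots$ be the Gram–Schmidt orthonormalization of $e_z,Me_z,\dots$. Let $\Pi_J(z)$ be the projection on $\mathcal P_J(z)$. Define the convex symmetric set
$$
\mathcal R_J(z)=\Big\{\sum_{l\ge0}g_lM^l\phi_J(z):|g_l|\le R^{-l}\Big\}.
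$$
It contains $\phi_J(z)$. For $J\ge1$, its elements satisfy $\|\psi\|\le2$ and $|\psi|_r\le C^J$.

We write $e[z_1,\dots,z_J,u]$ for the divided difference of the map $u\mapsto e_u$.

**Lemma 6.** *The following holds for all sufficiently large $J$, uniformly over $z_1,\dots,z_J\in[0,\bar u]$. Let $z$ be their mean, and let $V$ be the solution space of $\prod_i(\partial_s+z_i)\psi=0$.*

*(i) There is a linear bijection $P\mapsto f_P$ from $\mathcal P_J(z)$ onto $V$ such that*
$$
f_P-P\in(C/J)\|P\|\,\mathcal R_J(z).
$$

*(ii) For $u\in[0,\bar u]$, we have $e[z_1,\dots,z_J,u]\in V+\sigma_uy_u$, where*
$$
y_u\in\phi_J(z)+(C/J)\mathcal R_J(z).
$$
*Both $y_u$ and the scalar $\sigma_u$ are continuous in $u$, and $\sigma_u$ never vanishes.*

**Proof.** Use the variable $\xi=-s$, and identify an analytic function $f(\xi)$ with $f(-s)e_z(s)$. Then $M$ is multiplication by $\xi$, and $\mathcal P_J(z)$ consists of the polynomials of degree less than $J$. The space $V$ solves $\prod_i(\partial_\xi-x_i)f=0$, where $x_i=z_i-z$ and $\sum_ix_i=0$. We complexify $\mathcal H$ for the estimates.

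*Step 1: a pointwise bound.* Let $\chi$ be the monic polynomial of degree $J$ orthogonal to $\mathcal P_J(z)$, so that $\phi_J=\chi/\|\chi\|$. If $\chi=(\xi-\xi_0)g$, orthogonality to $g$ gives $|\xi_0|\le\kappa$. Thus all roots of $\chi$ lie in this disc.

Let $P\in\mathcal P_J(z)$ and $|\xi_0|\ge2\kappa$. Put $\lambda=P(\xi_0)/\chi(\xi_0)$. Then $\lambda\chi-P=(M-\xi_0)g$ for a polynomial $g$ of degree less than $J$. Taking inner products with $g$ and with $\chi$ gives
$$
\kappa\|g\|\le\|P\|,\qquad|\lambda|\,\|\chi\|\le\kappa\|g\|.
$$
Hence $|P(\xi_0)|\le|\chi(\xi_0)|\,\|P\|/\|\chi\|$.

*Step 2: a weighted norm.* On the disc $|\xi|\le R$, put
$$
w(\xi)=\max\{|\chi(\xi)|,(3\kappa+|\xi|/2)^J\},\qquad\|f\|_w=\sup_{|\xi|\le R}|f(\xi)|/w(\xi).
$$
The maximum equals its second entry when $|\xi|\le4\kappa$, and its first entry when $|\xi|\ge8\kappa$. Step 1 and the maximum principle give
$$
\|P\|_w\le\|P\|/\|\chi\|.\tag{S.8}
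$$

For $|\xi|>\kappa$, the radial derivative of $\log|\chi|$ is at least $J/(|\xi|+\kappa)$. It follows that $\log w$ increases at rate at least $J/(2R)$ along every ray. The integration operator $\partial^{-1}f(\xi)=\int_0^\xi f$ therefore has norm at most $2R/J$ for $\|\cdot\|_w$.

Divide an analytic function as $f=\chi\operatorname{Quo}f+\operatorname{Rem}f$, where the remainder has degree less than $J$. For $|\xi|=R$,
$$
\frac{\operatorname{Rem}f(\xi)}{\chi(\xi)}=\frac1{2\pi i}\oint_{|x|=R/2}\frac{f(x)\,dx}{\chi(x)(\xi-x)}.
$$
This has modulus at most $\|f\|_w$. By the maximum principle,
$$
\sup_{|\xi|\le R}|\operatorname{Quo}f|\le2\|f\|_w,\qquad\|\operatorname{Rem}f\|_w\le3\|f\|_w.\tag{S.9}
$$

*Step 3: comparison of the spaces.* Define
$$
T=\prod_i(1-x_i\partial^{-1})^{-1}=\exp\Big\{\sum_{k\ge2}\frac1k\Big(\sum_ix_i^k\Big)\partial^{-k}\Big\}.
$$
The term $k=1$ vanishes because the nodes are centred. The exponent has norm at most $J\sum_{k\ge2}(2R\bar u/J)^k$, so $\|T-1\|_w\le C/J$.

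Since $\prod_i(\partial_\xi-x_i)T=\partial_\xi^J$, the operator $T$ maps $\mathcal P_J(z)$ onto $V$. By (S.9), the restriction of $\operatorname{Rem}T$ to $\mathcal P_J(z)$ is within $C/J$ of the identity. Put $f_P=T(\operatorname{Rem}T)^{-1}P$. This is the unique element of $V$ with remainder $P$, and
$$
\sup_{|\xi|\le R}|\operatorname{Quo}f_P|\le(C/J)\|P\|_w.\tag{S.10}
$$
Now (S.8) and Cauchy's coefficient estimate prove (i).

For (ii), let $g_u=T\{1-(u-z)\partial^{-1}\}^{-1}\chi$. It solves the differential equation with the additional node $u$, and $\|g_u-\chi\|_w\le C/J$. Subtract from $g_u$ the element of $V$ with the same remainder, and divide by $\|\chi\|$. By (S.9) and (S.10), the result $y_u$ has the stated form.

This function is nonzero and has zero remainder, so it is not in $V$. Hence $V$ and $y_u$ span the enlarged solution space. That space contains $e[z_1,\dots,z_J,u]$, which is not in $V$. Thus $\sigma_u\ne0$. The construction is continuous in $u$. ∎

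**Proof of Proposition 2.** We may take $\|c\|\le1$. Let $\hat J$ be the number of nodes of $\hat G$. Lemma 1 and the infinite support of $G_0$ imply $\hat J\to\infty$. Put
$$
J_n=\lceil3\log n/\log\log n\rceil,\qquad J=\min(\hat J,J_n).
$$
Choose $J$ of the nodes, and let $z$ and $V$ be as in Lemma 6. Proposition 1 gives $\Gamma=0$ on $V$.

Since $C^{J_n}=n^{o(1)}$, the error in (S.7) is $o_p(1)$ uniformly on the unit ball of $\mathcal P_J(z)$ and on $\mathcal R_J(z)$. Define
$$
\zeta_j=\sum_{l\ge0}R^{-l}\sup_{x\in[0,\bar u]}|Z\{M^l\phi_j(x)\}|,\qquad
N_J^2=\sum_{j\le J}\zeta_j^2,\qquad
\gamma_j=\sup_{x\in[0,\bar u]}|\langle c,\phi_j(x)\rangle|.
$$

*Step 1: the error has essentially one direction outside $V$.* Let $\omega(u)=\prod_{i\le J}(u-z_i)$. Hermite interpolation gives
$$
e_u\in V+\omega(u)\,e[z_1,\dots,z_J,u].\tag{S.11}
$$
Suppose first that $J=\hat J$. Then $L_{\hat G}\in V$, and $\omega$ has constant sign on $[0,\bar u]$. By Lemma 6(ii), so does $\omega(u)\sigma_u$. Integrating (S.11) against $G_0$ gives
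$$
\Delta=f_P-\lambda y,\qquad P\in\mathcal P_J(z),\quad\lambda\ge0,\quad y\in\pm\phi_J(z)+(C/J)\mathcal R_J(z).\tag{S.12}
$$
Proposition 1 gives $\Gamma(\Delta)\ge0$, and hence $\lambda\Gamma(y)\le0$.

If $J=J_n<\hat J$, the last term in (S.11) has $C^r$ norm at most $C^J/J!=n^{-3+o(1)}$. We may then replace $\Delta$ by an element of $V$, at negligible cost in both (S.7) and the conclusion. Thus (S.12) holds with $\lambda=0$ and $\Gamma(\Delta)=0$.

*Step 2: a bound for the functional.* Since $P$ is orthogonal to $\phi_J(z)$, (S.12) gives $\|\Delta\|\asymp\|P\|+\lambda$. Apply (S.7) to $\Delta$ and use $\Gamma(\Delta)\ge0$. This yields
$$
\|\Delta\|\le CN_J+o_p(1).
$$
If $\lambda>0$, then $\Gamma(y)\le0$. Since $|\langle y,f_P\rangle|\le C\|P\|/J$, equation (S.7) also gives
$$
\lambda\le C(\zeta_J+N_J/J)+o_p(1).
$$

Let $f\in V$ correspond to $\Pi_J(z)c$ under Lemma 6(i). The equation $\Gamma(f)=0$ gives
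$$
\langle\Pi_J(z)c,\Delta\rangle=Z\{\Pi_J(z)c\}+O(N_J/J)+o_p(1).
$$
By (S.12),
$$
|\langle c-\Pi_J(z)c,\Delta\rangle|\le\lambda\gamma_J+C\|\Delta\|/J.
$$
Combining these bounds, we obtain
$$
|\langle c,\Delta\rangle-Z(c)|\le|Z\{c-\Pi_J(z)c\}|+C\gamma_J\zeta_J+CN_J/J+o_p(1).\tag{S.13}
$$

*Step 3: removal of the random location.* The derivative of $\phi_j(x)$ with respect to $x$ lies in $\mathcal P_{j+2}(x)$. Its coefficient on $\phi_{j+1}$ is $b_{j+1}=\langle M\phi_j,\phi_{j+1}\rangle$. Differentiating the orthonormality relations gives the classical Toda equations
$$
\partial_x\phi_j=b_{j+1}\phi_{j+1}-b_j\phi_{j-1},\qquad|b_j|\le\kappa,\quad b_0=0.\tag{S.14}
$$
Use $\sup F^2\le C\int_0^{\bar u}(F^2+F'^2)$ together with Bessel's inequality. Equation (S.14) then gives $\sum_j\gamma_j^2<\infty$.

Summing (S.14) also gives
$$
\partial_x\Pi_J(x)c=b_J\{\langle c,\phi_{J-1}\rangle\phi_J+\langle c,\phi_J\rangle\phi_{J-1}\}.
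$$
Integrate from $0$ to $z$. The right side of (S.13) is then at most $o_p(1)$ plus
$$
|Z\{c-\Pi_J(0)c\}|+C(\gamma_{J-1}+\gamma_J)(\zeta_{J-1}+\zeta_J)+CN_J/J.\tag{S.15}
$$

*Step 4: removal of the random dimension.* Expression (S.15) is subadditive in $Z$, so we treat the two parts of $Z$ separately.

The second part is a bounded functional of norm at most $C\sqrt n|\hat v|$. Its contribution is $o(\sqrt n|\hat v|)$ as $J\to\infty$, because $\Pi_J(0)c\to c$, $\gamma_J\to0$ and $N_J\le C\sqrt{Jn}\,|\hat v|$.

It remains to treat $Z=\mathbb G_nQB$, for which $EZ(\psi)^2\le\|\psi\|^2$. Equation (S.14) and the same bound on $\sup F^2$ give $E\zeta_j^2\le C$, uniformly in $j$ and $n$. For fixed $J_0$, it follows that
$$
E\sup_{J\ge J_0}(\gamma_{J-1}+\gamma_J)^2(\zeta_{J-1}+\zeta_J)^2\le C\sum_{j\ge J_0-1}\gamma_j^2.
$$
Since $N_J$ increases with $J$, summing over dyadic blocks gives $E\sup_{J\ge J_0}N_J^2/J^2\le C/J_0$.

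For $\psi\in\mathcal P_{J_n}(0)$, Lemmas 3 and 4 give $\|QB\psi\|_\infty\le C^{J_n}\|\psi\|$. Hence, for large $n$,
$$
EZ(\psi)^4\le(3+C^{2J_n}/n)\|\psi\|^4\le4\|\psi\|^4.
$$
Apply (F2) to the terms $\langle c,\phi_j(0)\rangle Z\{\phi_j(0)\}$ with $J_0\le j<J_n$. Apply Chebyshev's inequality to $Z\{c-\Pi_{J_0}(0)c\}$. Together they give
$$
P\Big[\max_{J_0\le J\le J_n}|Z\{c-\Pi_J(0)c\}|>\epsilon\Big]\le C_\epsilon\|c-\Pi_{J_0}(0)c\|^2.
$$
These three bounds tend to zero as $J_0\to\infty$. The random $J$ lies in $[J_0,J_n]$ with probability tending to one, which completes the proof. ∎

### S5. Proofs of the theorems

**Proof of Theorem 2.** Choose $c\in\mathcal H^q$ such that $\langle c,\psi\rangle=(Qa,QB\psi)$ for all $\psi$. Since $BL_0=0$ and $L_0(0)=1$, we have $c(0)=0$. Thus $QBc$ is the projection of $Qa$ on the closure of $QB\mathcal H$, and $\tilde\ell=Qa-QBc$. Lemma 2 shows that $I$ is positive definite.

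Substituting Proposition 2 into (S.3) gives
$$
\sqrt n\,\mathbb P_na_{\hat\theta}=\mathbb G_n\tilde\ell-I\sqrt n\,\hat v+o_p(1+\sqrt n|\hat v|).\tag{S.16}
$$
The left side vanishes at the NPMLE, which proves the expansion in (i).

To establish efficiency, we identify the tangent space. The two-sided paths $(1+\epsilon g)\,dG_0$, with $g$ bounded and centred, have scores $B\int e_ug(u)\,dG_0(u)$. Suppose that $\varphi\in\mathcal H$ is orthogonal to all these integrals and to $L_0$. Then the entire function $u\mapsto\langle\varphi,e_u\rangle$ vanishes on the infinite compact support of $G_0$. It vanishes identically, so $\varphi$ is orthogonal to every polynomial and $\varphi=0$.

The scores of these paths are therefore dense in $B\mathcal H$. The law of $(m,X,C)$ enters a separate likelihood factor and contributes orthogonal scores. Hence $\tilde\ell$ is the efficient score. Asymptotic linearity with the efficient influence function implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23).

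For (ii), choose $c_t\in\mathcal H$ with $\langle c_t,\psi\rangle=(Ak_t,B\psi)$, and put $f_t=Ak_t-QBc_t$. By (S.4), Proposition 2 and part (i), $\hat\Lambda(t)$ is asymptotically linear with influence function
$$
f_t-(f_t,a)^\top I^{-1}\tilde\ell.
$$
This function belongs to the tangent space. It is orthogonal to $a$ and to every $B\psi$, and its inner product with $Ah$ is $\int_0^th$. It is therefore the efficient influence function.

For (iii), let $\theta(\beta)$ be a maximizer with $\beta$ fixed. The second derivatives of $\ell_n/n$ in $\beta$ are uniformly bounded, so
$$
\operatorname{pl}_n(\beta')-\operatorname{pl}_n(\beta)\ge n(\beta'-\beta)^\top\mathbb P_na_{\theta(\beta)}-Cn|\beta'-\beta|^2.
$$
Apply this inequality in both directions along a partition of the segment from $\beta_0$ to $\beta_0+v/\sqrt n$. Insert (S.16), which is uniform over the fixed values of $\beta$, and let the mesh tend to zero. This gives the quadratic expansion. Part (i) then gives the chi-squared limit. ∎

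**Proof of Theorem 3.** The argument is a tangent cone calculation in the manner of Chernoff (1954).

*Step 1: the cone.* Let $z_1,\dots,z_J$ now be the nodes of $G_0$, and let $\varsigma$ be the constant sign of $\prod_i(u-z_i)$ on $[0,\bar u]$. Put $V^0=\{f\in V_{G_0}:f(0)=0\}$. Consider the functions
$$
f+\varsigma\int e[z_1,\dots,z_J,u]\,\nu(du),\qquad f\in V^0,\quad\nu\ge0.\tag{S.17}
$$
Those with $|f|_r+\nu([0,\bar u])=1$ form a compact subset of $C^r$. None is zero, because the operator $\prod_i(-\partial_s-z_i)$ sends (S.17) to $\varsigma\int e_u\,d\nu$. The cone (S.17) is therefore closed and locally compact, and $|\psi|_r\le C\|\psi\|$ on it.

By (S.11), this cone contains every $L_G-L_0$. Conversely, $\mathcal C$ contains $V^0$, by perturbation of the weights and interior atoms. It then contains each ray in (S.17), by (S.11) and continuity. Thus (S.17) describes $\mathcal C$.

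*Step 2: the limit.* The bound $|\hat\psi|_r\le C\|\hat\psi\|$ improves (S.4) and (S.6) to $d_n=O_p(n^{-1/2})$. Hence $\hat x=\sqrt n(\hat v,\hat\psi)$ is tight in $\mathbb R^q\times\mathcal C$.

Fix $x=(v,\lambda(L_G-L_0))$. For large $n$, the function $L_0+\lambda(L_G-L_0)/\sqrt n$ is the Laplace transform of a feasible distribution. Proposition 1, (S.2) and (S.3) give
$$
\mathbb G_nW(x-\hat x)-(W(x-\hat x),W\hat x)\le o_p(1).
$$
By (F1) and Lemma 3, $\mathbb G_nW$ converges weakly to the continuous process $\mathbb GW$ on bounded sets. Every joint subsequential limit of $\hat x$ and this process satisfies the limiting inequality for a dense set of $x$. The limit of $\hat x$ is therefore the minimizer of $\|Wx\|_2^2-2\mathbb GWx$ over $\mathbb R^q\times\mathcal C$. It is unique by Lemma 2.

Decompose $Wx$ along the linear space $W(\mathbb R^q\times V^0)$ and its orthogonal complement. The second component is $\psi^\perp$, which determines $\psi$ modulo $V^0$ by Lemma 2. Minimizing over the first component, and taking inner products with $\ell_K$, gives
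$$
I_Kv+(\ell_K,B\psi)=\mathbb G\ell_K.
$$
Minimizing over the second gives $\psi_*$. This is the stated limit. Its two terms are independent because $\ell_K$ is orthogonal to every $\psi^\perp$.

*Step 3: normality.* If $(\ell_K,Be_u)=0$ for all $u$, the second term vanishes. Since the $e_u$ span a dense subspace of $\mathcal H$, this condition is equivalent to $\ell_K=\tilde\ell$, and hence to $I_K=I$.

Suppose that it fails. The functions $\psi^\perp$ arising from probability measures $\nu$ in (S.17) form a compact convex set that excludes zero. Its element $y$ of least norm has inner product at least $\|y\|_2^2$ with every member. After a shift of $\mathbb G$ by a large multiple of $-y$, the process is negative on this set with positive probability. By the Cameron–Martin theorem, the shifted and original laws are equivalent. Thus $\psi_*^\perp=0$, and so $(\ell_K,B\psi_*)=0$, with positive probability.

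Choose also $\psi_1\in\mathcal C$ with $(\ell_K,B\psi_1)\ne0$. Under a shift of $\mathbb G$ by $\lambda\psi_1^\perp$, the minimizer satisfies $\psi_*^\perp/\lambda\to\psi_1^\perp$ as $\lambda\to\infty$. Lemma 2 shows that $(\ell_K,B\psi)$ is a continuous linear function of $\psi^\perp$. By equivalence of laws again, $(\ell_K,B\psi_*)\ne0$ with positive probability.

Some coordinate of the second term is therefore nondegenerate and has an atom, so it is not normal. Cramér's theorem states that independent summands of a normal variable are normal or constant. The limit is consequently not normal. ∎

**Proof of Theorem 1.** Lemma 2 gives positive definiteness, Lemma 1 gives consistency, and Lemma 5 gives the rate for $\hat\Lambda$. The root-$n$ rate for $\hat\beta$ follows from Theorem 2 or Theorem 3, according to the support of $G_0$. ∎

**Proof of Corollary 1.** Take $Q$ to be the identity, and keep the original time scale, with $s_j=\Lambda_0(Y_j)e^{\beta_0^\top X_j}$ and $c_j=\Lambda_0(C_j)e^{\beta_0^\top X_j}$. The parameter space is compact, and the log likelihood is upper semicontinuous and bounded above. Identification therefore gives consistency by Wald's argument, also when $\vartheta$ is fixed at a sequence tending to $\vartheta_0$.

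Nonsingularity of $I$ gives $\|v^\top a+B\psi\|_2\ge c_0|v|$. The triangle inequality then gives Lemma 2 without $h$. Lemma 3 is not needed. Lemma 4 requires only the conditional density bounds and $P(D\ge1)>0$. The proof of Lemma 5 applies with an ordinary Taylor expansion in $\vartheta$, and (S.4) is omitted. The proofs of Proposition 2 and of the stated parts of Theorems 2 and 3 use no other properties of the model. ∎
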